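\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Na}{\mathrm{Na}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\rl}{\mathrm{leak}}
\newcommand{\app}{\mathrm{app}}
\newcommand{\Ion}{I_{\mathrm{ion}}}
\newcommand{\vth}{v_{\mathrm{th}}}
\newcommand{\Nat}{$\mathrm{Na}^{+}$}
\newcommand{\Kt}{$\mathrm{K}^{+}$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}

\title{Spontaneous firing at the critical current of the\\
Morris--Lecar model with ion channel noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
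\maketitle

\begin{abstract}
In the Morris--Lecar model with $N$ fast sodium channels and $M$ potassium
channels, potassium fluctuations alone can trigger an action potential only
above a critical applied current $I_*$. We determine how long the neuron takes
to fire at and near this current. We assume that the associated fold is
nondegenerate, that $N$ is fixed, and that the sodium switching rate
$\beta_{\Na}$ is much larger than $M$. The logarithm of the mean firing time
then equals an explicit integral up to an error $O(M)$, uniformly in $M$. At
$I_*$ it is $AM^{3/4}(N\beta_{\Na})^{1/4}+O(M)$, with $A$ explicit. Across a
window of currents of width $(M/\beta_{\Na})^{1/2}$, a combination of complete
elliptic integrals connects sodium driven firing to potassium driven firing.
For fixed $M$, as $\beta_{\Na}\to\infty$ and the current tends to $I_*$, the
firing time is asymptotically exponential, with a constant pre-exponential
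factor that does not depend on how the limit is taken. Inside the window, for
any $M$, the spike is preceded by a long voltage plateau whose length and shape
are asymptotically deterministic.
\end{abstract}

\section{Introduction}
The Morris--Lecar (ML) equations \cite{ML} describe an excitable membrane with
one fast inward current and one slow outward current. If we call these currents
sodium and potassium and scale the capacitance to one, the equations read
\begin{equation}\label{eq:ML}
 \frac{dv}{dt}=x_\infty(v)f_{\Na}(v)+wf_{\K}(v)+f_{\rl}(v)+I_{\app},\qquad
 \frac{dw}{dt}=a(v)(1-w)-b(v)w .
\end{equation}
Here $f_i(v)=g_i(v_i-v)$, and $x_\infty(v)$ and $w$ are the open fractions of
\Nat\ and \Kt\ channels.

Newby \cite{Newby} studied a stochastic version of \eqref{eq:ML} with $N$
\Nat\ channels, which switch at a large rate $\beta_{\Na}$, and $M$ \Kt\
channels. A resting neuron can then fire spontaneously, either because \Nat\
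channels open or because \Kt\ channels close. The ratio
$\varphi=\beta_{\Na}/M$ measures the strength of the second noise source
relative to the first.

The closing discussion of \cite{Newby} points out a limit on the second
mechanism. The \Kt\ channels can do no more than close all at once, and this is
enough to fire the neuron only if $I_{\app}$ exceeds a critical current $I_*$.
Above $I_*$, the \Kt\ channels dominate when $\varphi$ is large. Below $I_*$,
the \Nat\ fluctuations are needed however large $\varphi$ may be.

What happens at $I_*$ itself, and how does one mechanism give way to the other?
Neither one-species description can tell us. As $I_{\app}$ decreases to $I_*$,
the \Kt\ channels must stay closed for longer and longer, so their barrier
diverges. As $I_{\app}$ increases to $I_*$, the barrier left to the \Nat\
channels vanishes.

We answer the question for the Markov process itself, with no diffusion
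approximation. Let $\tau$ be the time needed to reach a voltage threshold
beyond the fold. Our results hold under a nondegeneracy condition
(Assumption~\ref{as:fold}), for fixed $N$, large $\varphi$, and $I_{\app}$ near
$I_*$. At the critical current we prove that
\begin{equation}\label{eq:headline}
 \log\E\tau=A\,M^{3/4}(N\beta_{\Na})^{1/4}+O(M),
\end{equation}
uniformly in $M\ge1$, with the constant $A$ given in \eqref{eq:A}. This is one
case of a formula that holds on both sides of $I_*$ (Theorems~\ref{th:mean} and
\ref{th:cross}). The change of mechanism occurs in a window
$|I_{\app}-I_*|=O(\varphi^{-1/2})$ and is described by an explicit function
with no free parameters. For fixed $M$, as $\beta_{\Na}\to\infty$ and
$I_{\app}\to I_*$, we obtain $\E\tau$ up to a factor $1+o(1)$ and an
exponential limit law (Theorem~\ref{th:sharp}). Inside the window, for any $M$,
we identify the path by which the spike is initiated (Theorem~\ref{th:path}).

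Keener and Newby \cite{KN} approximated the firing time due to \Nat\ noise
alone. The two-species model was treated by WKB and numerical methods in
\cite{NBK,Newby}. Averaging and large deviation principles for rapidly switched
systems are proved in \cite{FGR,Kifer}, but estimates on the exponential scale
$\beta_{\Na}$ do not resolve \eqref{eq:headline}, which is $o(\beta_{\Na})$ as
$\varphi\to\infty$.

Two works on other models are closer to the present problem. Giacomin and Merle
\cite[Theorem~2.5]{GM} found sharp asymptotics for the Laplace transform of the
time $T$ that a diffusion takes to pass through a saddle-node. To leading order,
$\log\E e^{-\lambda T}\sim-C\lambda^{3/4}$. The exponent $3/4$ and the constant
in \eqref{eq:headline} are what their theorem predicts if one replaces the
\Nat\ noise by white noise and abandons an attempt to fire as soon as a \Kt\
channel opens. Their tilt is fixed as $\lambda\to\infty$, which corresponds to
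the center of our window. Woillez et al.\ \cite{WZKLT} used matched asymptotics
to study the thermal escape of a run-and-tumble particle, an analogue of $M=1$
and $I_{\app}<I_*$. Their pre-exponential factor contains a power of the noise
strength of the same form as in \eqref{eq:below} below, and their formula
degenerates at the fold. Escape under dichotomous noise alone is treated in
\cite{VH}. A different crossover between two noises, near a bifurcation of the
deterministic system, appears in \cite{BSMKD}.

The main difficulty here is that the opening of a \Kt\ channel does not end an
attempt. It changes the current by only $O(1/M)$, and the channel can close
again. We must show that all such histories together gain at most a factor
$e^{O(M)}$, although the passage takes a time that diverges. We do so with a
supersolution that gives each open channel a voltage dependent weight. Its
construction uses the perturbed test function method \cite{PSV,FK}.

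Section~\ref{sec:model} defines the model and the critical current. In
Section~\ref{sec:fold} we turn a WKB approximation into exact subsolutions and
supersolutions. The theorems are stated and proved in
Section~\ref{sec:results}, and the appendices contain the supporting
calculations.

\section{Stochastic model and the critical current}\label{sec:model}
With $n\in\{0,\dots,N\}$ open \Nat\ channels and $m\in\{0,\dots,M\}$ open \Kt\
channels, the voltage obeys
\begin{equation}
 \frac{dV}{dt}=\Ion(V,m,n)=G(V,n)+\frac mM f_{\K}(V),\qquad
 G(v,n)=\frac nN f_{\Na}(v)+g(v),
\end{equation}
where $g=f_{\rl}+I_{\app}$ and all conductances $g_i$ are positive. Put
$\eps=1/\beta_{\Na}$. Each \Nat\ channel opens at rate $\alpha(v)/\eps$ and
closes at rate $1/\eps$, so that $x_\infty=\alpha/(1+\alpha)$. Each \Kt\
channel opens at rate $a(v)$ and closes at rate $b(v)$. In \cite{Newby} the
functions $\alpha,a,b$ are exponentials; we need only that they are smooth and
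positive.

Let $Q=Q(v)$ be the generator
\[
 Qu(n)=(N-n)\alpha\,[u(n+1)-u(n)]+n\,[u(n-1)-u(n)].
\]
When all \Kt\ channels are held closed, $(V,n)$ has generator
$\cL_0=G\partial_v+\eps^{-1}Q$. The full process has generator
\begin{equation}\label{eq:gen}
 \cL U=\cL_0U+\frac mM f_{\K}\,\partial_vU
 +(M-m)a\,[U(m+1)-U(m)]+mb\,[U(m-1)-U(m)].
\end{equation}

The following assumption is in force throughout. It says that \eqref{eq:ML},
with $w$ frozen at zero, loses its resting state in a nondegenerate fold at
$I_{\app}=I_*$. (See Appendix~\ref{app:par} for examples.)

\begin{assumption}\label{as:fold}
There are a current $I_*$ and voltages $v_{\K}<v_*<\vth<v_{\Na}$ such that
$f_{\rl}(v_{\K})+I_*>0$ and the function
$F=x_\infty f_{\Na}+f_{\rl}+I_*$ satisfies
\[
 F(v_*)=0,\qquad F''(v_*)>0,\qquad
 F>0\ \text{ on }[v_{\K},\vth]\setminus\{v_*\}.
\]
\end{assumption}

Let $T_v$ be the first time at which $V=v$. The \emph{firing time} is
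$\tau=T_{\vth}$. We fix $v_0\in[v_{\K},v_*)$. Unless another initial state is
specified, $V(0)\in[v_{\K},v_0]$ and the channel states are arbitrary. For
$I_{\app}$ near $I_*$ we have $\Ion(v_{\K},m,n)>0$, so $V$ stays in
$[v_{\K},\vth]$ until time $\tau$. Voltage integrals are taken within this
interval. Our small parameters are
\begin{equation}
 \mu=I_{\app}-I_*,\qquad \delta=M\eps=1/\varphi,\qquad
 h=(\mu^2+\delta)^{1/4}.
\end{equation}
Note that $\eps\le\delta$. We write $F_\mu=F+\mu$. Positive constants $c,C$,
the constants implied by $O(\cdot)$, and the meaning of ``small $h$'' may depend
on $N$, $v_0$, $\vth$ and the functions defining the model. They do not depend
on $M$, $\eps$ or $\mu$ unless we say so.

The \Nat\ channels are independent at fixed voltage, so the Perron eigenvalue
of $Q+pG$ can be found from a $2\times2$ matrix. It is
\begin{equation}\label{eq:Lambda}
 \Lambda(v,p)=pg+\tfrac12\Big[pf_{\Na}-N(1+\alpha)
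 +\sqrt{(pf_{\Na}+N(\alpha-1))^2+4N^2\alpha}\,\Big].
\end{equation}
This function has $\Lambda_{pp}>0$. Hence
\begin{equation}\label{eq:D}
 \Lambda(v,p)=F_\mu(v)\,p+D(v,p)\,p^2,\qquad
 D(v,0)=\frac{x_\infty(1-x_\infty)^2f_{\Na}^2}{N},
\end{equation}
where $D$ is smooth, positive and independent of $\mu$. For small $h$ we have
$\Lambda(v,1)>2\delta a(v)$. By convexity, the equation
\begin{equation}\label{eq:HJ}
 \Lambda(v,p(v))=\delta\,a(v)
\end{equation}
therefore has exactly one positive root, which lies in $(0,1)$. Define
\begin{equation}\label{eq:W}
 W=W(\delta,\mu)=\int_{v_{\K}}^{\vth}p(v)\,dv .
\end{equation}
Formally, \eqref{eq:HJ} is the Hamilton--Jacobi equation of \cite{Newby} on the
boundary $w=0$, with infinite momentum conjugate to $w$. The proofs do not use
this interpretation.

\section{Passage through the fold}\label{sec:fold}
To control passage times as well as probabilities, we allow a constant shift in
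the opening rate. Let $|\kappa|\le\kappa_0=\frac12\min_{[v_{\K},\vth]}a$, put
$\lambda=a+\kappa$, and let $p_\kappa$ be the positive root of
$\Lambda(v,p_\kappa)=\delta\lambda$. In this section and in
Appendix~\ref{app:est} we write $p$ for $p_\kappa$, and all estimates are
uniform in $\kappa$. Primes on functions denote total derivatives in $v$.

\subsection{WKB approximation}
Set
\[
 y=v-v_*,\qquad \omega=\sqrt{y^2+h^2},\qquad
 \sigma=\sqrt{F_\mu^2+\delta},\qquad s=s_\kappa=\Lambda_p(v,p(v)).
\]
The function $s$ is the speed along the characteristic, and $\sigma$ is a
simpler function of the same size. The next lemma is proved in
Appendix~\ref{app:est}.

\begin{lemma}\label{lem:est}
For small $h$, the following hold on $[v_{\K},\vth]$.
\begin{enumerate}
\item[(i)] $\sqrt\delta\le\sigma\le C\omega^2$, \ $|\sigma'|\le C\omega$, \ and
 \ $\delta\omega/\sigma^2\le Ch$.
\item[(ii)] $c\delta/\sigma\le p\le C\min(\sigma,h^2)$ \ and \
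 $c\sigma\le s\le C\sigma$.
\item[(iii)] $|p'|+|s'|\le C\omega$ \ and \ $|p''|\le C\omega^2/\sigma$.
\item[(iv)] $\int(p/\sigma+\delta\omega^2/\sigma^3)\,dv\le Ch$.
\item[(v)] For each fixed $\rho>0$, $p/\delta\to\lambda/F$ uniformly on
 $|y|\ge\rho$ as $h\to0$.
\end{enumerate}
\end{lemma}

In particular, voltages at a fixed distance from $v_*$ contribute only $O(M)$
to $W/\eps$.

Let $\pi$ be the stationary distribution of $Q(v)$, and let $q(v,p,n)>0$ be the
Perron eigenvector of $Q+pG$, normalized by $\pi(q)=1$. Then
\[
 \widehat Q=q^{-1}(Q+pG-\Lambda)\,q
\]
is an irreducible Markov generator. Its stationary distribution $\hat\pi$
satisfies $\hat\pi(G)=\Lambda_p$, by the formula for the derivative of a simple
eigenvalue. The objects $q,\widehat Q,\hat\pi$ are smooth in $(v,p)$ and
independent of $\mu$. We evaluate them at $p=p(v)$ and define
\begin{equation}
 \xi(v,n)=\frac{d}{dv}\log q(v,p(v),n),\qquad
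 \tilde p=-\frac{\hat\pi(G\xi)}{s},\qquad Z=\frac{ps}{\delta\lambda}.
\end{equation}
The function $\tilde p$ is the first correction to the momentum $p/\eps$. It
can be large near the fold, but it is almost an exact derivative.

\begin{lemma}\label{lem:transport}
For small $h$,
\[
 |\xi|\le C\omega,\quad |\xi'|\le C\omega^2/\sigma,\quad
 |\tilde p|\le C\omega/\sigma,\quad |\tilde p'|\le C\omega^2/\sigma^2,
\]
and for all $v,\bar v\in[v_{\K},\vth]$,
\begin{equation}\label{eq:transport}
 \int_v^{\bar v}\tilde p=-\frac12\log\frac{Z(\bar v)}{Z(v)}+O(h).
\end{equation}
Moreover $1\le Z\le C/\delta$, and for fixed $\rho>0$ we have $Z\to1$ uniformly
on $|y|\ge\rho$ as $h\to0$.
\end{lemma}

\begin{proof}
At $p=0$ we have $q\equiv1$ and $\hat\pi=\pi$. Hence
$\xi=p'\,\partial_pq|_{p=0}+O(p)$ and $|\xi'|\le C(1+|p''|)$. The four
pointwise bounds now follow from Lemma~\ref{lem:est}(i)--(iii).

Applying $\pi$ to the eigenvalue equation gives $\pi(Gq)=\Lambda/p=F_\mu+pD$.
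Thus $\pi(G\,\partial_pq)=D(v,0)$ at $p=0$, and
\[
 \tilde p=-D(v,0)\,p'/s+O(p/\sigma).
\]
On the other hand, \eqref{eq:D} gives $Z=1+p^2(D+pD_p)/(\delta\lambda)$. This
implies the stated properties of $Z$. Differentiating, and dividing by
$Z=ps/(\delta\lambda)$, we find
\[
 \frac{Z'}{Z}=\frac{2pp'D(v,0)+O(p^2)}{ps}=-2\tilde p+O(p/\sigma).
\]
Integration and Lemma~\ref{lem:est}(iv) give \eqref{eq:transport}.
\end{proof}

\subsection{Subsolutions and supersolutions}

\begin{proposition}\label{prop:comp}
There are positive constants $r,c_1,L_2,L_3$, with
$J=[v_*-r,v_*+r]\subset(v_0,\vth)$, such that the following hold for small $h$,
all $M\ge1$ and all $|\kappa|\le\kappa_0$.
\begin{enumerate}
\item[(i)] There is a smooth positive function $u_-(v,n)$ such that
 $\cL_0u_-\ge Ma\,u_-$ and $\partial_v\log u_-\ge-C$ on $[v_{\K},\vth]$.
\item[(ii)] On $J$, the function $z=L_3\sigma$ satisfies
 $\sqrt\delta\le z\le1$. There is a smooth positive function $u_+(v,n)$ such
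 that $U_\kappa=u_+z^m$ satisfies
 \begin{equation}\label{eq:super}
  \cL U_\kappa\le(M\kappa-c_1m/\sigma)\,U_\kappa\quad\text{on }J.
 \end{equation}
\item[(iii)] For all $v,\bar v\in[v_{\K},\vth]$ and all $n,\bar n$,
 \begin{equation}\label{eq:size}
  \log\frac{u_+(\bar v,\bar n)}{u_+(v,n)}
  =\frac1\eps\int_v^{\bar v}p_\kappa-\frac12\log\frac{Z(\bar v)}{Z(v)}
   -L_2M(\bar v-v)+O(h).
 \end{equation}
 The same formula holds for $u_-$, with $\kappa=0$ and without the term
 containing $L_2$.
\end{enumerate}
\end{proposition}

\begin{proof}
For constants $L_1\in\mathbb R$ and $L_2\ge0$, put
\[
 \vartheta=\tilde p+L_1\frac{\delta\omega^2}{\sigma^3}-L_2M,\qquad
 \Psi=G(\vartheta+\xi),\qquad \Omega=\frac{\omega}{\sigma}+L_2M .
\]
Let $\chi$ solve $\widehat Q\chi=\hat\pi(\Psi)-\Psi$ with $\hat\pi(\chi)=0$. By
Lemma~\ref{lem:est}(i), we have $\Omega\ge c$, the function
$\delta\omega^2/\sigma^3$ is $O(h\omega/\sigma)$, and its derivative is
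$O(h\omega^2/\sigma^2)$. Lemma~\ref{lem:transport} therefore gives
\[
 |\vartheta|+|\Psi|+|\chi|\le C\Omega,\qquad |\Psi'|+|\chi'|\le C\Omega^2 .
\]
Here and in the rest of the construction, $c$ and $C$ are independent of the
$L_i$, provided that $h$ is small in terms of the $L_i$. We also have
\begin{equation}\label{eq:Omega}
 \eps\Omega\le C\sqrt\delta+L_2\delta,\qquad
 \eps\Omega^2\le2\delta\omega^2/\sigma^2+2L_2^2M\delta .
\end{equation}
So for small $h$ the function
\[
 u=(1+\eps\chi)\,q\,\exp\int_{v_{\K}}^v\Big(\frac p\eps+\vartheta\Big)
\]
is positive. Since $q$ and $1+\eps\chi$ are $1+O(h^2)$, it satisfies
\eqref{eq:size} once the $L_i$ are fixed, by \eqref{eq:transport} and
Lemma~\ref{lem:est}(iv).

Using $\Lambda/\eps=M\lambda$ and $\hat\pi(\Psi)=s(\vartheta-\tilde p)$, we
compute
\begin{align}
 \frac{\cL_0u}{u}
 &=M\lambda+\frac{\widehat Q\chi+\Psi+\eps(\Psi\chi+G\chi')}{1+\eps\chi}
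 =M\lambda+s\Big(L_1\frac{\delta\omega^2}{\sigma^3}-L_2M\Big)
  +O(\eps\Omega^2),\label{eq:L0u}\\
 \partial_v\log u&=\frac p\eps+O(\Omega)
 \ \ge\ \frac M\sigma\,(c-C\omega-CL_2\sigma).\label{eq:slope}
\end{align}
Because $s\ge c\sigma$, we can fix $|L_1|$ so large that the term containing
$L_1$ in \eqref{eq:L0u} dominates the part $O(\delta\omega^2/\sigma^2)$ of the
error.

For $u_-$, take $L_1>0$, $L_2=0$ and $\kappa=0$. Then \eqref{eq:L0u} gives
$\cL_0u_-\ge Mau_-$. Also $\partial_v\log u_-\ge(cM-C\omega)/\sigma$. This is
nonnegative when $\omega\le c/C$, and elsewhere $\sigma$ is bounded below. This
proves (i).

For $u_+$, take $L_1<0$. Since $\delta\le\sqrt\delta\,\sigma$, equations
\eqref{eq:Omega} and \eqref{eq:L0u} give
$\cL_0u_+/u_+\le M\lambda-cL_2M\sigma$ for small $h$. By \eqref{eq:gen},
\[
 \frac{\cL U_\kappa}{U_\kappa}
 =\frac{\cL_0u_+}{u_+}+\frac mMf_{\K}\,\partial_v\log u_+
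 +m\Ion\frac{\sigma'}{\sigma}+(M-m)a(z-1)+mb\Big(\frac1z-1\Big).
\]
Near $v_*$ we have $f_{\K}\le-c$. Inserting \eqref{eq:slope}, we obtain
\[
 \frac{\cL U_\kappa}{U_\kappa}\le M\kappa+M\sigma\,(L_3a-cL_2)
 -\frac m\sigma\Big(c-\frac{b}{L_3}-C\omega-C(1+L_2)\sigma\Big).
\]
First choose $L_3\ge1$ so that $b/L_3\le c/3$. Next choose $L_2$ so that
$cL_2\ge L_3a$. Finally choose $r$, and the bound on $h$, so small that
$C\omega+C(1+L_2)\sigma\le c/3$ and $z\le1$ on $J$. This proves (ii).
\end{proof}

Let $T_{\mathrm{o}}$ be the first time at which a \Kt\ channel opens. By
Dynkin's formula \cite{Davis}, the proposition has two consequences. If
$m(0)=0$, then
\begin{equation}\label{eq:sub}
 u_-(V(t),n(t))\,\mathbf 1_{\{t<T_{\mathrm{o}}\}}
 \quad\text{is a bounded submartingale up to time }\tau .
\end{equation}
If $V(0)\in J$, then
\begin{equation}\label{eq:sup}
 \exp\Big(-M\kappa t+c_1\int_0^t\frac{m}{\sigma(V)}\Big)\,
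 U_\kappa(V(t),n(t),m(t))
 \quad\text{is a supermartingale until $V$ leaves $J$.}
\end{equation}

\section{Results}\label{sec:results}
In this section $p$ again denotes the root of \eqref{eq:HJ}.

\subsection{The mean firing time}

\begin{theorem}\label{th:mean}
There are $h_0,C>0$ such that, for all $M\ge1$, $\eps>0$ and $\mu$ with
$h\le h_0$,
\begin{equation}\label{eq:mean}
 e^{W/\eps-CM}\le\E\tau\le e^{W/\eps+CM}.
\end{equation}
The upper bound holds for every initial voltage in $[v_{\K},\vth]$.
\end{theorem}

\begin{proof}
Start from any state $(v,n,0)$. By \eqref{eq:sub} and
Proposition~\ref{prop:comp}(i),(iii),
\[
 \Pb(\tau<T_{\mathrm{o}})\ge\frac{u_-(v,n)}{\max_{\bar n}u_-(\vth,\bar n)}
 \ge\frac{c\,u_-(v_{\K},n)}{\max_{\bar n}u_-(\vth,\bar n)}\ge c\,e^{-W/\eps}.
\]
Now start from an arbitrary state. Generate the openings of each \Kt\ channel
by thinning a Poisson clock of rate $\max a$. Generate its closings from a
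clock of rate $\min b$ together with additional events at rate $b-\min b$. The
probability that during a unit of time no opening clock rings and every closing
clock rings is at least $e^{-CM}$. On this event, at the end of that unit of
time either $m=0$ or the neuron has already fired.

Let a trial consist of waiting one unit of time and then, if $m=0$, continuing
until the neuron fires or a \Kt\ channel opens. Given the past, a trial has
mean length at most $1+1/\min a$ and produces firing with probability at least
$e^{-W/\eps-CM}$. This proves the upper bound.

For the lower bound, normalize $U_0$ by $u_+(v_*-r,0)=1$. Let $\psi(v)\ge0$ be
a fixed smooth function that vanishes for $v\le v_*-r$ and equals one for
$v\ge v_*-r/2$. By \eqref{eq:super}, \eqref{eq:size} and
Lemma~\ref{lem:est}(v),
\[
 \cL(\psi U_0)\le\Ion\,\psi'\,U_0\le e^{CM}\qquad\text{for }v\le v_*+r .
\]
At $v=v_*+r$ we have $z\ge c$, and hence $U_0\ge e^{W/\eps-CM}$ for all $n$ and
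$m$. Initially $\psi U_0=0$. Dynkin's formula, stopped at $T_{v_*+r}\le\tau$,
gives $\Pb(\tau\le t)\le t\,e^{CM-W/\eps}$ for all $t$. The lower bound
follows.
\end{proof}

\subsection{Crossover between the two mechanisms}
Define
\begin{equation}
 a_*=a(v_*),\quad c_*=\tfrac12F''(v_*),\quad d_*=D(v_*,0),\qquad
 \mu_c=2\sqrt{a_*d_*\delta},\quad t_c=\frac1{\sqrt{c_*\mu_c}} .
\end{equation}
The quantity $\mu_c$ is the width of the critical window, and $t_c$ is the time
scale of the passage. For $\zeta\in\mathbb R$ let
\begin{equation}\label{eq:Phi}
 \Phi(\zeta)=\int_{-\infty}^{\infty}
 \Big(\sqrt{(\zeta+Y^2)^2+1}-\zeta-Y^2\Big)dY,\qquad
 \Theta(\zeta)=\int_{-\infty}^{\infty}\frac{dY}{\sqrt{(\zeta+Y^2)^2+1}} .
\end{equation}
Put $R=\sqrt{1+\zeta^2}$, and let $\mathsf K,\mathsf E$ be the complete
elliptic integrals with modulus $k$, where $k^2=(1-\zeta/R)/2$.
Appendix~\ref{app:ell} shows that
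\begin{equation}\label{eq:ell}
 \Phi=\tfrac43\sqrt R\,\big[(R+\zeta)\mathsf K-2\zeta\mathsf E\big],\qquad
 \Theta=\frac{2\mathsf K}{\sqrt R},\qquad
 \tfrac32\Phi=\zeta\Phi'+\Theta,\qquad
 \frac{\pi}{\sqrt R}\le\Theta\le2\Phi .
\end{equation}

\begin{theorem}\label{th:cross}
Let $S=2Ma_*t_c\,\Phi(\mu/\mu_c)$.
\begin{enumerate}
\item[(i)] We have $S\ge cM/h$. As $h\to0$, uniformly in $M$,
 \[ \log\E\tau\sim W/\eps\sim S . \]
\item[(ii)] If $h\to0$ with $\mu/\mu_c$ bounded below, then
 $W/\eps=S+M(B+o(1))$, where
 \[
  B=\lim_{\rho\to0}\Big(\int_{|v-v_*|>\rho}\frac aF\,dv
   -\frac{2a_*}{c_*\rho}\Big).
 \]
\item[(iii)] Fix $\mu<0$ sufficiently close to zero, and let $v_-<v_+$ be the
 zeros of $F_\mu$ in $[v_{\K},\vth]$. As $\delta\to0$,
 $W=W_0+\nu\,\delta\log(1/\delta)+O(\delta)$, where the implied constant may
 depend on $\mu$ and
 \[
  W_0=\int_{v_-}^{v_+}\frac{NF_\mu\,dv}{(1-x_\infty)\,g\,(g+f_{\Na})},\qquad
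  \nu=\frac{a(v_-)}{|F'(v_-)|}+\frac{a(v_+)}{F'(v_+)} .
 \]
\end{enumerate}
\end{theorem}

\begin{proof}
For a triple $\mathbf e=(e_1,e_2,e_3)$ of positive numbers, let
$P(y;\mathbf e)$ be the positive root of
\[
 e_3P^2+(\mu+e_2y^2)P=\delta e_1 .
\]
By \eqref{eq:D}, $p(v)=P(y;\mathbf e(y))$ with
$\mathbf e(y)=(a(v),\,F(v)/y^2,\,D(v,p(v)))$. Since $p\le Ch^2$,
\begin{equation}\label{eq:e}
 \mathbf e(y)=\mathbf e_*+y\,\mathbf f+O(\omega^2),\qquad
 \mathbf e_*=(a_*,c_*,d_*),
\end{equation}
for a fixed vector $\mathbf f$. The substitution $y=\sqrt{\mu_c/c_*}\,Y$ gives
$\int_{\mathbb R}P(y;\mathbf e_*)\,dy=\eps S$.

(i) By \eqref{eq:ell}, $\Phi\ge\pi/(2\sqrt R)$. At $\zeta=\mu/\mu_c$ we have
$\mu_cR\le Ch^2$, so $S\ge cM/h$. Also by \eqref{eq:ell},
$|\zeta\Phi'/\Phi|\le3/2$. It follows that changing the entries of
$\mathbf e_*$ by constant factors $1+O(\gamma)$ changes
$\int_{\mathbb R}P\,dy$ by a factor $1+O(\gamma)$, uniformly in $\mu$ and
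$\delta$.

Given $\gamma>0$, choose $\rho$ such that, for small $h$, the entries of
$\mathbf e(y)$ are within factors $1\pm\gamma$ of those of $\mathbf e_*$ on
$|y|\le\rho$. The root $P$ is monotone in each entry, so there $p$ lies between
two roots with constant coefficients. The region $|y|>\rho$ contributes at most
$C_\rho\delta$ to each of the integrals being compared. This is $o(\eps S)$,
because $\eps S\ge c\delta/h$. Hence $W/(\eps S)=1+O(\gamma)+o(1)$. Let
$\gamma\to0$ and apply Theorem~\ref{th:mean}.

(ii) Suppose that $\mu\ge-L\sqrt\delta$. Put
$(\hat\delta,\hat\mu,\hat y)=(\delta/\omega^4,\mu/\omega^2,y^2/\omega^2)$. Then
\[
 \frac{\omega^2}{\delta}P(y;\mathbf e)
 =\frac{2e_1}{X+\sqrt{X^2+4e_1e_3\hat\delta}},\qquad X=\hat\mu+e_2\hat y .
\]
The rescaled parameters lie in the compact set defined by
$\hat\delta,\hat y\ge0$, $\hat y+(\hat\mu^2+\hat\delta)^{1/2}=1$ and
$\hat\mu\ge-L\hat\delta^{1/2}$. On this set $\hat\delta=0$ implies $X>0$. So
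the right side has bounded derivatives of orders up to two in $\mathbf e$, for
$\mathbf e$ in a compact subset of $(0,\infty)^3$.

Expand it about $\mathbf e_*$ using \eqref{eq:e}. The term coming from
$y\,\mathbf f$ is odd in $y$, and the remainder is $O(\omega^2)$. Therefore the
even part of $(p-P(y;\mathbf e_*))/\delta$ is uniformly bounded on $|y|\le r$.
For $y\ne0$ it converges to the even part of $a/F-a_*/(c_*y^2)$. Dominated
convergence, together with Lemma~\ref{lem:est}(v) for $|y|>r$, gives
$(W-\eps S)/\delta\to B$.

(iii) As $\delta\to0$, $p$ tends to zero outside $(v_-,v_+)$. Inside this
interval it tends to the positive root of $\Lambda=0$, which by
\eqref{eq:Lambda} is the integrand of $W_0$. Thus $W\to W_0$. Differentiating
\eqref{eq:HJ} gives $\partial_\delta W=\int a/s\,dv$. By \eqref{eq:roots} and
$p\le C\sigma$, we have $1/s=(F_\mu^2+4aD\delta)^{-1/2}+O(1)$. The factor $4aD$
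lies between two positive constants, and the zeros $v_\pm$ are simple. Each
zero therefore contributes $a(v_\pm)|F'(v_\pm)|^{-1}\log(1/\delta)+O(1)$ to the
integral. So $\partial_\delta W=\nu\log(1/\delta)+O(1)$, and integration in
$\delta$ finishes the proof.
\end{proof}

Combining the two theorems with the values of $\Phi$ in \eqref{eq:limits}, we
obtain the following laws.

\begin{corollary}\label{cor:laws}
At $I_{\app}=I_*$, equation \eqref{eq:headline} holds for all sufficiently
large $\varphi$ and all $M\ge1$, with
\begin{equation}\label{eq:A}
 A=\frac{2\,\Gamma(1/4)^2}{3\sqrt{\pi F''(v_*)}}\;
 \frac{a_*^{3/4}}{\big[x_\infty(1-x_\infty)^2f_{\Na}^2\big](v_*)^{1/4}} .
\end{equation}
As $h\to0$, uniformly in $M$,
\[
 \log\E\tau\sim\frac{\pi Ma_*}{\sqrt{c_*\mu}}
 \quad\text{if }\frac{\mu}{\mu_c}\to+\infty,\qquad
 \log\E\tau\sim\frac{4\beta_{\Na}|\mu|^{3/2}}{3d_*\sqrt{c_*}}
 \quad\text{if }\frac{\mu}{\mu_c}\to-\infty .
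\]
For fixed small $\mu<0$ and large $\varphi$, with an implied constant depending
on $\mu$,
\begin{equation}\label{eq:below}
 \E\tau=e^{O(M)}\,\varphi^{\nu M}\,e^{\beta_{\Na}W_0}.
\end{equation}
\end{corollary}

\subsection{The pre-exponential factor}
By the \emph{averaged process} we mean the process $(\bar V,\bar m)$ with
$d\bar V/dt=F(\bar V)+\bar mf_{\K}(\bar V)/M$ and the same \Kt\ rates as
before. It is the model at the critical current without \Nat\ noise. Started
below $v_*$, it never fires.

\begin{theorem}\label{th:sharp}
Fix $M$. There is a constant $C_M\in(0,\infty)$, determined by the averaged
process and $\vth$, with the following property. As $(\eps,\mu)\to(0,0)$ in any
manner,
\[
 \E\tau=(C_M+o(1))\,e^{W/\eps},
\]
and $\tau/\E\tau$ converges in law to an exponential variable of mean one. In
particular, at $I_{\app}=I_*$,
\[
 \E\tau\sim C_Me^{MB}\exp\big[AM^{3/4}(N\beta_{\Na})^{1/4}\big]
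 \qquad\text{as }\beta_{\Na}\to\infty .
\]
\end{theorem}

Fix $\rho\in(0,r/2)$ so small that $F+f_{\K}/M<0$ for $|y|\le2\rho$. In this
region, the averaged process can rise only when every \Kt\ channel is closed.
Put
\[
 v_1=v_*-2\rho,\qquad v_2=v_*-\rho,\qquad v_3=v_*+\rho .
\]
A \emph{round} starts at voltage $v_2$. It ends when the neuron fires, or when
the voltage has visited $v_1$ and come back to $v_2$. Subscripts on $\Pb$ and
$\E$ indicate the initial state $(v,n,m)$. We need the following consequences of
averaging, which are proved in Appendix~\ref{app:avg}.

\begin{lemma}\label{lem:avg}
Fix $M$ and $\rho$ as above, and let $(\eps,\mu)\to(0,0)$.
\begin{enumerate}
\item[(i)] The exit time from $(v_1,\vth)$, and the time to reach $v_2$ from
 $[v_{\K},v_2]$, have exponential tails, uniformly in the initial state and in
 small $(\eps,\mu)$.
\item[(ii)] The mean length of a round started at $(v_2,n,0)$ tends to a limit
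 $\ell(\rho)\in(0,\infty)$, and $\Pb_{v_3,n,0}(\tau<T_{v_1})$ tends to a limit
 $H(\rho)>0$. These limits are the corresponding quantities for the averaged
 process.
\item[(iii)] For all $n$ and $m$, the probabilities
 $\Pb_{v_1,n,m}(m(T_{v_2})\ge1)$ and
 $\Pb_{v_*+\rho/2,n,m}(T_{v_3}<T_{v_1},\ m(T_{v_3})\ge1)$ tend to zero.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Put $\eta=e^{-W/\eps}$, which tends to zero by Theorem~\ref{th:cross}(i). In
this proof $o(\cdot)$ refers to $(\eps,\mu)\to(0,0)$ with $M$ and $\rho$ fixed,
and $C_\rho$ may depend on both.

\emph{The probability of firing in one round.} Apply \eqref{eq:sup} with
$\kappa=0$, and use \eqref{eq:size}. From any state at voltage $v_2$, the
probability of reaching $v_*+\rho/2$ before $v_1$ is at most $C_\rho\eta$. In
particular, any round ends in firing with conditional probability at most
$C_\rho\eta$. By Lemma~\ref{lem:avg}(iii), the probability of reaching $v_3$
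before $v_1$ and arriving with $m\ge1$ is $o(\eta)$.

Let $\mathcal A$ be the event that $T_{v_3}<T_{v_1}$ and $m(T_{v_3})=0$.
Optional stopping in \eqref{eq:sub} and \eqref{eq:sup} gives
\[
 \frac{u_-(v_2,n)-\max_{\bar n}u_-(v_1,\bar n)}{\max_{\bar n}u_-(v_3,\bar n)}
 \le\Pb_{v_2,n,0}(\mathcal A)\le
 \frac{u_+(v_2,n)}{\min_{\bar n}u_+(v_3,\bar n)} .
\]
Since $Z\to1$ at $v_1,v_2,v_3$, equation \eqref{eq:size} turns this into
\[
 1-\exp\Big(-M\int_{v_1}^{v_2}\frac aF\Big)-o(1)\le
 \Pb_{v_2,n,0}(\mathcal A)\exp\Big(\frac1\eps\int_{v_2}^{v_3}p\Big)
 \le e^{2L_2M\rho}+o(1).
\]
The integral on the left is at least $c/\rho$. Let $P_n$ be the probability
that a round started at $(v_2,n,0)$ ends in firing. By
Lemmas~\ref{lem:est}(v) and \ref{lem:avg}(ii), for small $\rho$,
\begin{equation}\label{eq:Pn}
 \Big|\log\frac{P_n}{\eta\,\Pi(\rho)}\Big|\le CM\rho+o(1),\qquad
 \Pi(\rho)=H(\rho)\exp\Big(M\int_{|y|>\rho}\frac aF\,dv\Big),
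\end{equation}
with $C$ independent of $\rho$.

\emph{Summing over rounds.} Group the rounds into \emph{cycles}. A cycle starts
at a state $(v_2,n,0)$, and it ends with the first round that finishes with
firing or with $m=0$. By Lemma~\ref{lem:avg}(iii), each round is followed by
another round of the same cycle with conditional probability $o(1)$. So a cycle
ends in firing with probability $P_n+o(\eta)$. By Lemma~\ref{lem:avg}(i),(ii),
its length $\Xi$ has mean $\ell(\rho)+o(1)$ and second moment at most $C_\rho$.

Fix $\theta>0$. The Cauchy--Schwarz inequality gives
$\E[\Xi;\text{firing}]\le C_\rho\sqrt\eta$, and therefore
\begin{align*}
 X_n&:=\E_{v_2,n,0}[e^{-\theta\eta\Xi};\ \text{firing}]=P_n+o(\eta),\\
 X_n'&:=\E_{v_2,n,0}[e^{-\theta\eta\Xi};\ \text{no firing}]
 =1-P_n-\theta\eta\,\ell(\rho)+o(\eta).
\end{align*}
Let $\phi_n=\E_{v_2,n,0}\,e^{-\theta\eta\tau}$. By the strong Markov property,
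\[
 X_n+X_n'\min_{\bar n}\phi_{\bar n}\le\phi_n
 \le X_n+X_n'\max_{\bar n}\phi_{\bar n}.
\]
Hence every $\phi_n$ lies between the smallest and the largest of the numbers
$X_n/(1-X_n')$. For an initial voltage at most $v_0$, the delay before the
first cycle has bounded mean, and firing during the delay has probability
$o(1)$. Thus $\phi=\E e^{-\theta\eta\tau}$ obeys the same bounds up to $o(1)$.
By \eqref{eq:Pn},
\[
 \limsup_{(\eps,\mu)\to(0,0)}
 \Big|\log\frac{1-\phi}{\theta\phi}-\log\frac{\ell(\rho)}{\Pi(\rho)}\Big|
 \le CM\rho .
\]
But $\phi$ does not depend on $\rho$. So $\log(\ell/\Pi)$ is Cauchy as
$\rho\to0$, the limit
\begin{equation}\label{eq:CM}
 C_M=\lim_{\rho\to0}\frac{\ell(\rho)}{H(\rho)}
 \exp\Big(-M\int_{|y|>\rho}\frac aF\,dv\Big)
\end{equation}
exists in $(0,\infty)$, and $\phi\to1/(1+\theta C_M)$. This proves that
$\eta\tau$ converges in law to an exponential variable of mean $C_M$.

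By Theorem~\ref{th:mean}, $\E[\eta\tau]\le e^{CM}$ from every initial state.
The Markov property then gives $\E[(\eta\tau)^2]\le2e^{2CM}$, so the means
converge as well. The formula at $I_*$ follows from
Theorem~\ref{th:cross}(ii).
\end{proof}

\subsection{The initiation path}
Let $Y(t)$ solve
\begin{equation}\label{eq:Y}
 \frac{dY}{dt}=\sqrt{(\zeta+Y^2)^2+1},\qquad Y(0)=0 .
\end{equation}
This solution runs from $-\infty$ to $+\infty$ on the interval
$|t|<\Theta(\zeta)/2$. In terms of the Jacobi amplitude it is
$Y(t)=\sqrt R\,\tan\big(\tfrac12\operatorname{am}(2\sqrt R\,t,k)\big)$; see
Appendix~\ref{app:ell}.

\begin{theorem}\label{th:path}
Let $\delta\to0$ and $\mu/\mu_c\to\zeta\in\mathbb R$, with $M\ge1$ varying
arbitrarily. Let $t_*$ be the last time before $\tau$ at which $V=v_*$, and put
$y_c=\sqrt{\mu_c/c_*}$. For every $0<T<\Theta(\zeta)/2$,
\[
 \sup_{|t|\le T}\Big|\frac{V(t_*+t_ct)-v_*}{y_c}-Y(t)\Big|\to0
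 \qquad\text{and}\qquad
 \int_{t_*-t_cT}^{t_*+t_cT}\frac{m(t)}{M}\,dt\to0
\]
in probability.
\end{theorem}

\begin{proof}
We have $\sqrt\delta\le z\le1$ and $1\le Z\le C/\delta$. So \eqref{eq:sup} and
\eqref{eq:size} give, for $v<\bar v$ in $J$ and any $n,m$,
\begin{equation}\label{eq:tilt}
 \E_{v,n,m}\Big[\exp\Big(-M\kappa T_{\bar v}
 +c_1\int_0^{T_{\bar v}}\frac m\sigma\Big);\ T_{\bar v}<T_{v_*-r}\Big]
 \le\exp\Big(-\frac1\eps\int_v^{\bar v}p_\kappa+CM\log\frac1\delta\Big).
\end{equation}

An \emph{attempt} begins when $V$ reaches $v_*-r/2$ after being at $v_*-r$. It
ends when $V$ returns to $v_*-r$ or the neuron fires. The voltage has bounded
speed, so every attempt lasts at least a time $c$. By Theorem~\ref{th:mean},
the expected number of attempts up to time $\tau$ is at most $e^{W/\eps+CM}$.

Fix $\gamma>0$ and a finite increasing grid $(t_j)$ in
$(-\Theta/2,\Theta/2)$ with $t_0=0$. Constants in the rest of the proof may
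depend on these choices and on $\zeta$. Put $v^j=v_*+y_cY(t_j)$, and let $T^j$
be the first time in a given attempt at which $V=v^j$. Call the attempt
\emph{bad} if, for some $j$, one of the following occurs and the same attempt
afterwards reaches $v_*+r$:
\begin{enumerate}
\item[(a)] $|T^{j+1}-T^j-t_c(t_{j+1}-t_j)|>\gamma t_c$;
\item[(b)] $\int_{T^j}^{T^{j+1}}m/\sigma\,dt>M\delta^{-1/4}$;
\item[(c)] the voltage returns to $v^j$ after time $T^{j+1}$.
\end{enumerate}
We claim that, given its initial state, an attempt is bad with probability at
most
\begin{equation}\label{eq:bad}
 \exp\big(-W/\eps-cM\delta^{-1/4}+CM\log(1/\delta)\big).
\end{equation}

For (a) and (b), split the attempt at $T^j$ and $T^{j+1}$ and apply
\eqref{eq:tilt} to the three pieces, with $\kappa=0$ on the first and the last.
Recall that $\eps^{-1}\int_{v_*-r/2}^{v_*+r}p=W/\eps+O(M)$. For (b), take
$\kappa=0$ on the middle piece as well and use Markov's inequality.

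For (a), note that $\partial_\kappa p_\kappa=\delta/s_\kappa$. By
\eqref{eq:roots},
\[
 s_\kappa(v_*+y_cY)/\mu_c\to\sqrt{(\zeta+Y^2)^2+1+\kappa/a_*}
\]
uniformly for bounded $Y$ and $|\kappa|\le\kappa_0$. Since $y_c/\mu_c=t_c$, it
follows that for a sufficiently small fixed $|\kappa|>0$ and small $\delta$,
\[
 \Big|\frac1\eps\int_{v^j}^{v^{j+1}}(p_\kappa-p)
 -M\kappa t_c(t_{j+1}-t_j)\Big|\le\tfrac12M|\kappa|\gamma t_c .
\]
Apply Markov's inequality to \eqref{eq:tilt} on the middle piece, with
$\kappa>0$ for passages that are too short and $\kappa<0$ for passages that are
too long. This gains a factor $\exp(-M|\kappa|\gamma t_c/2)$, and
$t_c\ge c\delta^{-1/4}$.

For (c), apply \eqref{eq:tilt} with $\kappa=0$ from $v_*-r/2$ to $v^{j+1}$, and
again from $v^j$ to $v_*+r$. The interval $[v^j,v^{j+1}]$ is counted twice. On
it $\sigma\le C\sqrt\delta$, so Lemma~\ref{lem:est}(ii) gives
$\eps^{-1}\int_{v^j}^{v^{j+1}}p\ge cM\delta^{-1/4}$. This proves
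\eqref{eq:bad}.

Multiplying \eqref{eq:bad} by the expected number of attempts, we see that with
probability tending to one no attempt is bad. The final attempt reaches
$\vth>v_*+r$, so none of (a), (b), (c) occurs in it. Consequently
$t_*\in[T^0,T^1]$, the times $T^j-T^0$ are within $|j|\gamma t_c$ of $t_ct_j$,
and
\[
 v^{j-1}\le V\le v^{j+1}\quad\text{on }[T^j,T^{j+1}]
\]
for each interior index $j$. On these intervals $\sigma\le C\sqrt\delta$, so
the failure of (b) gives $\int_{T^j}^{T^{j+1}}m/M\,dt\le C\delta^{1/4}$. Both
limits follow on taking a fine grid that extends beyond $[-T,T]$, and then
taking $\gamma$ small.
\end{proof}

\section{Discussion}
Near the critical current, and for large $\varphi$, the two channel species
cooperate. The \Kt\ channels close and the voltage rises to the fold. It stays
there for a time of about $t_c\Theta(\zeta)$, which grows like $\varphi^{1/4}$,
while a small sustained excess of open \Nat\ channels carries it across. A
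faster crossing would require a less likely \Nat\ fluctuation, and a slower one
would require the \Kt\ channels to stay closed for longer.

The formulas show how the cost is divided. Keeping the \Kt\ channels closed on
the plateau costs $Ma_*t_c\Theta$, out of a total $S=2Ma_*t_c\Phi$. The \Kt\
share is therefore
\[
 \frac{\Theta(\zeta)}{2\Phi(\zeta)}=\frac{\partial\log S}{\partial\log M},
\]
where the derivative is taken at fixed $\beta_{\Na}$ and $\mu$. The share tends
to $0$ as $\zeta\to-\infty$ and to $1$ as $\zeta\to+\infty$. It is exactly
$3/4$ at $I_*$. This makes the observation in \cite{Newby} quantitative: just
above $I_*$, the \Nat\ noise drops out of the leading exponent only when
$\varphi\gg(I_{\app}-I_*)^{-2}$.

The leading exponent depends on the model only through $a_*$, $c_*$ and $d_*$.
It does not involve the \Kt\ conductance, reversal potential or closing rate,
nor the choice of threshold. We made no assumption about the fixed points of
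\eqref{eq:ML}, so the same law applies to type I and type II neurons.

The results have several limitations. The admissible range of $h$ is not
quantified, and the relative error in \eqref{eq:headline} is bounded only by
$O(\varphi^{-1/4})$, so the $O(M)$ term may matter at moderate $\varphi$. The
constant $C_M$ is given by the limit \eqref{eq:CM} and not in closed form. In
the scaling of \cite{Newby}, where $\eps\to0$ at fixed $\varphi$,
Theorem~\ref{th:mean} places every limit point of $\eps\log\E\tau$ within
$C/\varphi$ of $W$ when $h\le h_0$, but it does not identify that correction.
We have not treated the limit $N\to\infty$ at fixed $\beta_{\Na}$, or channels
with several closed states.

\appendix

\section{Estimates near the fold}\label{app:est}
\begin{proof}[Proof of Lemma~\ref{lem:est}]
Assumption~\ref{as:fold} gives $cy^2\le F\le Cy^2$ and $|F'|\le C|y|$. Choose
$L$ so that $F\ge2h^2$ in the \emph{outer region} $|y|\ge Lh$. There
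$F_\mu\ge F/2$, and $\sigma$, $\omega^2$ and $y^2$ are comparable. In the
\emph{inner region} $|y|\le Lh$ we have $\omega\le Ch$. Part (i) follows from
these facts and from $|\sigma'|\le|F'|$ and $\delta\le\min(\sigma^2,h^4)$.

Put $\Sigma=(F_\mu^2+4D\lambda\delta)^{1/2}$, with $D=D(v,p(v))$. This is
comparable to $\sigma$. From $Dp^2+F_\mu p=\delta\lambda$ we get
\begin{equation}\label{eq:roots}
 p=\frac{\Sigma-F_\mu}{2D}=\frac{2\delta\lambda}{\Sigma+F_\mu},\qquad
 s=\Sigma+p^2D_p .
\end{equation}
Since $F_\mu\ge-h^2$, these formulas give the bounds on $p$ in (ii), and they
give (v). The bounds on $s$ follow because $p^2\le Ch^2\sigma$.

For (iii), note that $\Lambda_v=F'p+O(p^2)$, $\Lambda_{vp}=F'+O(p)$ and
$\Lambda_{vv}=O(p)$. Differentiating $\Lambda(v,p(v))=\delta\lambda$ gives, in
turn,
\begin{gather*}
 sp'=\delta\lambda'-\Lambda_v=O(\omega\sigma),\qquad
 s'=\Lambda_{vp}+\Lambda_{pp}\,p'=O(\omega),\\
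 sp''=\delta\lambda''-\Lambda_{vv}-2\Lambda_{vp}\,p'-\Lambda_{pp}\,p'^2
 =O(\omega^2).
\end{gather*}

It remains to prove (iv). In the outer region both integrands are at most
$C\delta/y^4$, with integral at most $C\delta/h^3\le Ch$. In the inner region
$p/\sigma$ is bounded, so it contributes $O(h)$. Choose $c_0>0$ so that
$F\le h^2/2$ for $|y|\le c_0h$. There $\sigma\ge h^2-F\ge h^2/2$, so
$\delta\omega^2/\sigma^3$ is bounded as well. On each of the two intervals
$c_0h\le|y|\le Lh$ we have $|F'|\ge ch$. The substitution $x=F_\mu(v)$ bounds
the integral of $\delta\omega^2/\sigma^3$ over such an interval by
\[
 Ch\int_{-\infty}^\infty\frac{\delta\,dx}{(x^2+\delta)^{3/2}}=2Ch.\qedhere
\]
\end{proof}

\section{Averaging over the sodium channels}\label{app:avg}
Convergence to the averaged process at a fixed current is a case of
\cite[Theorem~2.5]{FGR}. We give the standard short argument, since here the
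current and the initial state also vary.

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Let $(\eps,\mu)\to(0,0)$ along a sequence for which $(V(0),m(0))$ converges.
The voltage stays in a compact interval and is uniformly Lipschitz in time, and
$m$ has bounded jump rates. So the laws of $(V,m)$ are tight. The function
$\chi_0=(1-x_\infty)f_{\Na}\,(n/N-x_\infty)$ satisfies $Q\chi_0=F_\mu-G$. For
smooth $\phi(v,m)$ it follows that
\[
 \cL(\phi+\eps\chi_0\,\partial_v\phi)=\bar\cL\phi+O(\eps+|\mu|),
\]
where $\bar\cL$ generates the averaged process and the implied constant depends
on $\phi$ and $M$. Every limit point therefore solves the martingale problem
for $\bar\cL$, which is well posed. Hence $(V,m)$ converges in law to
$(\bar V,\bar m)$; see \cite[Chapter~4]{EK}.

From $[v_1,v_3]$, the averaged process passes strictly below $v_1$ in bounded
time if all \Kt\ channels open quickly and stay open. From $[v_3,\vth]$ it
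passes strictly above $\vth$, and from $[v_{\K},v_2]$ strictly above $v_2$, if
they all close quickly and stay closed. These behaviors have positive
probability, and a strict crossing before a given time is an open event. By
weak convergence and compactness of the set of initial states, the
corresponding crossing probabilities for $(V,m)$ are bounded below, uniformly
for small $(\eps,\mu)$. The Markov property gives (i).

Almost surely, the averaged process does not jump at the moment when it first
reaches a given level other than its starting level. Its velocity at that
moment is nonzero, because a smooth scalar flow cannot reach an equilibrium in
finite time. So the hitting times of such levels, and the values of $m$ at
those times, are almost surely continuous functionals of the path. Together
with (i), this gives the convergence in (ii) and (iii).

We have $H(\rho)>0$ because $F>0$ on $[v_3,\vth]$. The limits in (iii) are zero
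because the averaged process can reach $v_2$ or $v_3$ from below only when
$\bar m=0$.
\end{proof}

\section{The elliptic integrals}\label{app:ell}
The integral of $\sqrt{(\zeta+Y^2)^2+j^2}-\zeta-Y^2$ over $Y\in\mathbb R$ is
homogeneous of degree $3/2$ in $(\zeta,j)$. Euler's identity at $j=1$ gives
$\frac32\Phi=\zeta\Phi'+\Theta$. The inequalities in \eqref{eq:ell} follow from
\[
 (\zeta+Y^2)^2+1\le(R+Y^2)^2\qquad\text{and}\qquad
 \sqrt{x^2+1}-x\ge\frac1{2\sqrt{x^2+1}} .
\]

Substitute $Y=\sqrt R\tan(\phi/2)$ and put $\Delta=(1-k^2\sin^2\phi)^{1/2}$.
Then
\[
 \sqrt{(\zeta+Y^2)^2+1}=R\,\Delta\sec^2\frac\phi2,\qquad
 \frac{dY}{\sqrt{(\zeta+Y^2)^2+1}}=\frac{d\phi}{2\sqrt R\,\Delta}.
\]
This gives $\Theta=2\mathsf K/\sqrt R$ and the explicit solution of
\eqref{eq:Y}. Next,
\[
 (R+\zeta)\Theta-\Phi'
 =\int_{-\infty}^\infty\Big(1-\frac{Y^2-R}{\sqrt{(\zeta+Y^2)^2+1}}\Big)dY
 =\sqrt R\int_0^\pi\Big(1+\frac{\cos\phi}{\Delta}\Big)\sec^2\frac\phi2\,d\phi .
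\]
The last integrand equals
$2\Delta+\frac{d}{d\phi}\big[2(1-\Delta)\tan(\phi/2)\big]$, and the bracket
vanishes at both ends. So $(R+\zeta)\Theta-\Phi'=4\sqrt R\,\mathsf E$.
Inserting this into Euler's identity gives the formula for $\Phi$ in
\eqref{eq:ell}. Finally,
\begin{equation}\label{eq:limits}
 \Phi(0)=\frac{\Gamma(1/4)^2}{3\sqrt\pi},\qquad
 \Phi(\zeta)\sim\frac{\pi}{2\sqrt\zeta}\ \ (\zeta\to+\infty),\qquad
 \Phi(\zeta)\sim\frac83|\zeta|^{3/2}\ \ (\zeta\to-\infty).
\end{equation}
The first value uses $\mathsf K(1/\sqrt2)=\Gamma(1/4)^2/(4\sqrt\pi)$. The other
two follow from \eqref{eq:Phi} on rescaling $Y$ by $|\zeta|^{1/2}$.

\section{Parameter values}\label{app:par}
The type I and type II parameter sets of \cite{Newby} both satisfy
Assumption~\ref{as:fold}, with $\vth<v_{\Na}$ any voltage between $v_*$ and the
next zero of $F$. Numerically, the type I set has $v_*\approx-0.32$ and
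$I_*\approx0.033$, and it is used there with $I_{\app}=0<I_*$. The type II set
has $v_*\approx0.26$ and $I_*\approx0.039$, and it is used with
$I_{\app}=0.06>I_*$. We do not claim that the particular currents and channel
numbers of \cite{Newby} lie in the range $h\le h_0$.

\end{document}
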